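# Tame Uniform Bisimulations of Linear Systems: A Characterization for Machines with a Hold Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite uniform bisimulation turns a linear system with a finite input alphabet into a deterministic finite state machine. We ask which machines arise when the bisimulation is regular and its classes can be told apart by tame sets, for instance semialgebraic ones. We answer this for machines with a hold input, meaning an input that leaves every state unchanged. The answer depends on one number, the depth of the machine, which is computable in polynomial time. Such a machine arises if and only if its depth is finite, and it then arises from a Schur stable system. The least degree of polynomials that can distinguish the classes equals the depth, or one if the depth is zero. The order of the system is at least the depth, and this bound is attained for strongly connected machines with two inputs besides the hold. For machines without a hold input we obtain necessary conditions.

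## 1 Introduction

Exact finite models of dynamical systems allow questions about a continuum of states to be settled by finite computations. Finite bisimulations have been constructed for o-minimal hybrid systems [2], for controllable linear systems [3] and for switched linear systems [4]. In these works the equivalence classes have a simple geometry: they are polyhedral, or at least definable in an o-minimal structure.

Fan and Tarraf [1] studied linear systems whose input takes finitely many values. They introduced finite uniform bisimulations, gave conditions for their existence, and showed that each one yields a deterministic finite state machine. The machines produced by their algorithms are definite in the sense of [5]: the last few inputs determine the state, so a long enough run of zero inputs erases everything.

A stable system can, however, remember indefinitely. For $x_{t+1}=x_t/2+u_t$ with $u_t\in\{-1,0,1\}$, the intervals $(-2,0)$ and $(0,2)$ form a uniform bisimulation that stores the last nonzero input. Can a linear system store the last two nonzero inputs in this way, or act as a clocked latch?

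This paper therefore reverses the question of [1]. We start from a machine and ask whether some linear system is uniformly bisimilar to it, through a regular bisimulation with tame classes. Our contributions are the following.

1. For machines with a hold input, we define an invariant called the depth and show that such a system exists exactly when the depth is finite.
2. We determine the least polynomial degree needed to distinguish the classes. In particular, we characterize the machines with a hold input for which the classes can be finite unions of convex sets.
3. We show that the order of the system is at least the depth. Equality is achievable for strongly connected machines with two inputs besides the hold.
4. We derive obstructions for arbitrary machines. For example, every group in the transition semigroup must be cyclic.

*Paper Organization:* Section 2 introduces realizations and depth, and Section 3 poses the problems and discusses related work. The results are stated in Section 4, the algorithms in Section 5, and the proofs in Section 6. Section 7 gives examples and Section 8 lists open questions. The Appendix collects the facts on o-minimal structures that we use.

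*Notation:* $\Sigma^*$ is the set of finite words over $\Sigma$, and $\varepsilon$ is the empty word. Words are read from left to right, so the rightmost letter is the most recent. The number of occurrences of $a$ in $w$ is $|w|_a$. The open Euclidean ball with center $y$ and radius $r$ is $B_r(y)$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. We write $\chi\doteq\chi'$ if two functions agree outside a Lebesgue null set.

## 2 Uniform Bisimulations and Their Machines

### 2.1 Realizations and Readouts

We consider systems
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\tag{1}$$
with $\mathcal U\subset\mathbb R^m$ finite, and call $n$ the *order*. A *machine* $M$ consists of a finite state set $\mathcal Q$ with $|\mathcal Q|\ge2$, a finite alphabet, and a transition map $(q,a)\mapsto q\cdot a$, which extends to words. It is *strongly connected* if every state can be reached from every other.

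**Definition 1.** A *realization* of $M$ consists of a system (1), a bijection $a\mapsto u_a$ from the alphabet to $\mathcal U$, and disjoint nonempty sets $\mathcal X_q\subset\mathbb R^n$, $q\in\mathcal Q$, such that the maps $f_a(x)=Ax+Bu_a$ satisfy
$$f_a(\mathcal X_q)\subset\mathcal X_{q\cdot a}\qquad\text{for all }q,a.$$
The realization is *regular* if each *class* $\mathcal X_q$ lies between a nonempty open set and its closure.

In the terminology of [1], the classes form a (regular) finite uniform bisimulation on the invariant set $\bigcup_q\mathcal X_q$, and $M$ is uniformly bisimilar to (1).

Every machine has a regular realization of order one if the classes may consist of infinitely many intervals (Example 1). We therefore restrict the way in which the class is read from the state.

**Definition 2.** A *readout* is a map $\psi:\mathbb R^n\to\mathcal Q$ that equals $q$ on $\mathcal X_q$ for each $q$. A realization is *tame* if it has a readout whose level sets are all definable in one o-minimal expansion of the real field. It has *degree at most $d$* if it has a readout that is a function of the signs of finitely many polynomials of degree at most $d$.

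Realizations of finite degree are tame. So are those whose readout is built from finitely many arithmetic operations, exponentials and comparisons [16].

### 2.2 The Depth of a Machine

A *machine with hold* has alphabet $\Sigma\cup\{0\}$, where $0\notin\Sigma$ and $q\cdot0=q$ for all $q$. The letters of $\Sigma$ are called *events*. An event $a$ *settles* if the sequence $q\cdot a^k$, $k=1,2,\dots$, is eventually constant for every $q$.

**Definition 3.** Let $M$ be a machine with hold. Its *depth* $d(M)$ is the least integer $d\ge0$ such that
$$q\cdot abz=q\cdot baz\qquad\text{whenever }|z|_a+|z|_b\ge d,\tag{2}$$
for all $q\in\mathcal Q$, distinct $a,b\in\Sigma$ and $z\in\Sigma^*$. We set $d(M)=\infty$ if there is no such $d$, or if some event does not settle.

Condition (2) says that the order of two consecutive events is forgotten after $d$ further occurrences of those two letters. A shift register that stores the last $d$ events, over at least two letters, has depth $d$.

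## 3 Problem Setup and Formulation

### 3.1 Machines of Interest and Problem Statement

Machines with hold model event-driven logic, in which the waiting time between events is arbitrary and carries no information. Any machine becomes one when a letter meaning "no event" is added.

**Problem 1.** Which machines with hold have a regular tame realization?

**Problem 2.** When such a realization exists, how small can its degree and its order be?

Neither problem assumes that $A$ is stable, invertible or diagonalizable.

### 3.2 Comparison with Existing Work

- The works [1]–[4] fix a system and look for a finite quotient. We are not aware of an earlier description of the machines that occur as quotients of (1) under geometric restrictions on the classes.

- The ability of linear recurrences to track automata is studied in machine learning. The limitations in [6]–[8] assume finite or logarithmic numerical precision. Ours hold for exact real arithmetic and every matrix $A$. Positive results in that literature, such as the simulation of star-free languages in [7], use several layers with input-dependent transition matrices. The embedding of Moore machines in [9] supplies the current machine state as part of the input. System (1) has neither resource.

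- The basic construction of degree one is known. It is the action of the move-to-front rule on the chambers of the braid arrangement [10]. Combinatorial statements like Lemma 1 are familiar in finite semigroup theory [17]. Our construction of higher degree borrows the principle of Graeffe's method: well separated numbers are approximated by ratios of their elementary symmetric functions.

- Our necessary conditions rest on limits of translates. For polynomials these are Hörmander's localizations at infinity [11, Section 10.2], and Lemma 4 is essentially his observation that they lower the degree. Lemma 3(iii) is a variant of the fact that unbounded definable sets have nontrivial stabilizers at infinity [12], [13]. We prove both lemmas in the form needed. The new step is to iterate these limits along an input word, which converts them into identities of the machine.

## 4 Statement of Main Results

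### 4.1 Sufficient Conditions and Construction

**Theorem 1.** Let $M$ be a machine with hold, and let $d\ge1$ be an integer with $d(M)\le d$. Then $M$ has the following realizations. In each of them $A$ is diagonal, $u_0=0$, and every class is a finite union of open sets defined by strict polynomial inequalities of the stated degree.

- **(a)** One of degree at most $d$, with all eigenvalues of $A$ in $(0,1]$.
- **(b)** If $M$ is strongly connected, one of degree at most $d$ and order $d|\Sigma|$, with $A$ Schur stable.
- **(c)** One of degree at most $d+|\mathcal Q|$, with $A$ Schur stable.

With two events, the order can be reduced if the degree is not prescribed.

**Theorem 2.** Let $M$ be a strongly connected machine with hold, with $|\Sigma|=2$, and let $d\ge1$ be an integer with $d(M)\le d$. Then $M$ has a realization of order $d$ with open semialgebraic classes, in which
$$A=\operatorname{diag}(\lambda,\lambda^3,\dots,\lambda^{2d-1}),\qquad B=(1,\dots,1)^T,\qquad \mathcal U=\{-1,0,1\},\qquad\lambda=4^{-d-1}.$$

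### 4.2 Necessary Conditions

**Theorem 3.** Let $M$ be a machine with hold.

- **(a)** If $M$ has a regular tame realization of order $n$, then $d(M)\le n$.
- **(b)** If $M$ has a regular realization of degree at most $d$, of any order, then $d(M)\le d$.

Regularity cannot be omitted (Example 5). Together, the three theorems solve Problem 1 and the degree part of Problem 2. They also solve the order part for strongly connected machines with two events.

**Corollary 1.** A machine with hold has a regular tame realization if and only if its depth is finite. In that case:

1. It has a Schur stable realization with open semialgebraic classes.
2. The least degree of a regular realization is $\max\{1,d(M)\}$.
3. If it is strongly connected and has two events, the least order of a regular tame realization is also $\max\{1,d(M)\}$.

Thus neither instability nor transcendental tame readouts enlarge this family of machines. Convexity, in contrast, is a severe restriction.

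**Corollary 2.** A machine with hold has a regular realization whose classes are finite unions of convex sets if and only if $d(M)\le1$.

For a strongly connected machine, $d(M)\le1$ means that the state is eventually determined by the order in which the events last occurred (Lemma 1 and Example 2).

Theorem 3 also constrains machines that have no hold input.

**Corollary 3.** Let $M$ be any machine with a regular tame realization of order $n$. Let $w_0,\dots,w_k$ be distinct words of the same positive length. Suppose that $\mathcal Q'\subset\mathcal Q$ has at least two elements, is fixed pointwise by $w_0$, and is mapped into itself by each $w_i$. Then the machine on $\mathcal Q'$ with hold $w_0$ and events $w_1,\dots,w_k$ has depth at most $n$. Moreover, every group in the transition semigroup of $M$ is cyclic.

## 5 Constructive Algorithms

**Algorithm 1: Computing the depth.**

*Input:* a machine with hold.

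1. If $q\cdot a^{|\mathcal Q|}\ne q\cdot a^{|\mathcal Q|+1}$ for some state $q$ and event $a$, return $\infty$.
2. Form a graph whose vertices are the two-element subsets of $\mathcal Q$. Draw an edge labeled $c\in\Sigma$ from $\{q,q'\}$ to $\{q\cdot c,q'\cdot c\}$ whenever $q\cdot c\ne q'\cdot c$.
3. For distinct events $a,b$, compute the supremum $\ell_{ab}$ of the number of edges labeled $a$ or $b$ on a walk that starts at a vertex of the form $\{q\cdot ab,q\cdot ba\}$. Put $\ell_{ab}=-1$ if there is no such vertex.
4. Return $1+\max\ell_{ab}$, or $0$ if $|\Sigma|<2$.

The walks from $\{q\cdot ab,q\cdot ba\}$ spell exactly the words $z$ with $q\cdot abz\ne q\cdot baz$, so the output is $d(M)$. The supremum in Step 3 is infinite exactly when an edge labeled $a$ or $b$ lies inside a reachable strongly connected component. Otherwise it is the weight of a longest path in the acyclic graph of components. The algorithm therefore runs in polynomial time.

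The second algorithm builds a linear system that maintains one shift register for each pair of events. For $w\in\Sigma^*$ and distinct $a,b\in\Sigma$, delete from $w$ all letters other than $a$ and $b$. Then keep the last $d$ letters, or all of them if fewer remain. We call the result the *$\{a,b\}$-register* of $w$, and write $R_d(w)$ for the list of all these registers.

**Algorithm 2: Constructing the register system.**

*Input:* a finite set $\Sigma$ and an integer $d\ge1$.

1. Put $\lambda=1/(4d)$ and $\kappa=1+2\lambda$.
2. Let $u_0=0$, and let $u_a$, $a\in\Sigma$, be the unit vectors of $\mathbb R^\Sigma$. For $a\in\Sigma$ and $1\le j\le d$, take a state coordinate with update
$$x_{a,j}^+=\lambda^jx_{a,j}+\langle u_a,u\rangle .$$
3. Define polynomials $e_{a,j}(x)$, with $e_{a,0}=1$, by
$$E_a(s):=\sum_{j=0}^de_{a,j}s^j\equiv\exp\Big(\sum_{j=1}^d(-1)^{j-1}x_{a,j}\frac{s^j}{j}\Big)\pmod{s^{d+1}}.$$
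4. Let $\mathcal D$ be the set where $0<e_{a,j}<2e_{a,j-1}$ for all $a$ and $1\le j\le d$. On $\mathcal D$ put $r_{a,j}=e_{a,j}/e_{a,j-1}$.
5. For each pair $\{a,b\}$ and each word $\sigma=\sigma_k\cdots\sigma_1$ over it with $0\le k\le d$, define $\mathcal Y^{ab}_\sigma\subset\mathcal D$ by $k$ inequalities. The $l$-th inequality is
$$r_{c,i}>\kappa^{d-l}\,r_{c',j}.\tag{3}$$
Here $c=\sigma_l$, the letter $c'$ is the other member of the pair, $i=1+|\sigma_{l-1}\cdots\sigma_1|_c$, and $j=1+|\sigma_{l-1}\cdots\sigma_1|_{c'}$.
6. Return the system and the sets $\mathcal D$ and $\mathcal Y^{ab}_\sigma$.

For $w\in\Sigma^*$, let $\mathcal Y(w)$ be the intersection of $\mathcal D$ with the sets $\mathcal Y^{ab}_\sigma$ over all pairs, where $\sigma$ is the $\{a,b\}$-register of $w$. This set depends only on $R_d(w)$, so there are finitely many such sets.

## 6 Derivation of Main Results

### 6.1 Derivation of Theorem 1

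We first show that the registers, together with bounded event counts, determine the action of a word.

**Lemma 1.** Suppose $d(M)\le d<\infty$, and put $N=d+|\mathcal Q|$. Call $w\in\Sigma^*$ *full* if $|w|_a\ge N$ for all $a\in\Sigma$.

- **(i)** If $R_d(w)=R_d(w')$ and $\min\{|w|_a,N\}=\min\{|w'|_a,N\}$ for all $a$, then $q\cdot w=q\cdot w'$ for all $q$.
- **(ii)** If $M$ is strongly connected and $w$ is full, then $q\cdot w$ depends only on $R_d(w)$, and not on $q$. Every state has this form.

*Proof.* Give the label $(a,i)$ to the $i$-th occurrence of $a$, counted from the right. If $(a,i)$ and $(b,j)$ are adjacent and $a\ne b$, then exactly $i+j-2$ letters from $\{a,b\}$ follow them. By (2), exchanging them does not change the action of the word when $i+j\ge d+2$.

Suppose first that $|w|_a=|w'|_a$ for all $a$. Then $w$ and $w'$ are two orderings of the same labels, and they agree on pairs of labels with the same letter. For $a\ne b$, the label $(a,i)$ lies to the right of $(b,j)$ exactly when at least $i$ of the last $i+j-1$ letters from $\{a,b\}$ equal $a$. Hence the orderings also agree on all such pairs with $i+j\le d+1$. One ordering can be turned into the other by adjacent exchanges of pairs on which they disagree. All these exchanges preserve the action.

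Next suppose that $|w|_a\ge N$. Every label $(a,i)$ with $i>d$ can be exchanged with any neighbor carrying another letter. Moving these labels to the left shows that $w$ acts as a word $a^k\bar w$ with $k\ge|\mathcal Q|$. Since $a$ settles, $a^k$ and $a^{k+1}$ act identically, and therefore so do $w$ and $aw$. Also $R_d(aw)=R_d(w)$. By prefixing letters to $w$ or $w'$ we can thus equalize all counts, which proves (i).

For (ii), let $w,w'$ be full with $R_d(w)=R_d(w')$. Given states $q,q'$, choose $z\in\Sigma^*$ with $q'=q\cdot z$. The word $zw'$ is full and has the same registers as $w$, so $q'\cdot w'=q\cdot w$ by (i). Finally, any state can be reached by extending a full word. ∎

**Lemma 2.** The sets $\mathcal Y(w)$ are nonempty and are defined by strict polynomial inequalities of degree at most $d$. They satisfy
$$f_0(\mathcal Y(w))\subset\mathcal Y(w),\qquad f_a(\mathcal Y(w))\subset\mathcal Y(wa).$$
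If $\mathcal Y(w)$ meets $\mathcal Y(w')$, and the $\{a,b\}$-registers of $w$ and $w'$ have the same length, then these registers are equal.

*Proof.* The polynomial $e_{a,j}$ has degree at most $j$. Taking logarithms shows that the $e_{a,j}$ with $j\ge1$ can be prescribed freely, so $\mathcal D\ne\varnothing$. After clearing the positive denominators, (3) becomes
$$e_{c,i}\,e_{c',j-1}>\kappa^{d-l}e_{c',j}\,e_{c,i-1},$$
which has degree at most $i+j-1=l\le d$.

An input other than $a$ replaces $E_a(s)$ by $E_a(\lambda s)$, and hence multiplies every $r_{a,j}$ by $\lambda$. The input $a$ replaces $E_a(s)$ by $(1+s)E_a(\lambda s)$ modulo $s^{d+1}$. In that case $e_{a,j}^+=\lambda^{j-1}e_{a,j-1}(1+\lambda r_{a,j})$ for $j\ge1$, so
$$r_{a,1}^+=1+\lambda r_{a,1},\qquad r_{a,j+1}^+=\lambda r_{a,j}\,\frac{1+\lambda r_{a,j+1}}{1+\lambda r_{a,j}}\quad(1\le j<d).\tag{4}$$
On $\mathcal D$ the fraction in (4) lies between $\kappa^{-1}$ and $\kappa$. Since $\lambda\le1/4$ and $\kappa\le3/2$, the set $\mathcal D$ is invariant. We also have $\kappa^d<2$, and hence $2\lambda\kappa^d<1$.

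Let $x\in\mathcal Y^{ab}_\sigma$. An input outside $\{a,b\}$ multiplies both sides of (3) by $\lambda$ and so preserves it. Now apply the input $a$, the case of $b$ being symmetric. Then
$$r_{a,1}^+>1>2\lambda\kappa^{d-1}>\kappa^{d-1}r_{b,1}^+,$$
which is the first inequality of the updated register. For $l<d$, formula (4) turns the old $l$-th inequality into the same comparison with the index of $a$ raised by one, losing at most a factor $\kappa$. This is inequality $l+1$ of the updated register. The two inclusions follow. Since $\mathcal Y(\varepsilon)=\mathcal D$, they also show that every $\mathcal Y(w)$ is nonempty.

Finally, let $\sigma\ne\sigma'$ have equal length, and take the least $l$ with $\sigma_l\ne\sigma'_l$. Their $l$-th inequalities compare the same two ratios in opposite directions, so they are incompatible. ∎

*Proof of Theorem 1.* Put $N=d+|\mathcal Q|$. In each case we construct nonempty sets $\mathcal Z(q,w)$, only finitely many of them distinct, with three properties:

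- $f_0$ maps $\mathcal Z(q,w)$ into itself.
- $f_a$ maps $\mathcal Z(q,w)$ into $\mathcal Z(q,wa)$.
- If $\mathcal Z(q,w)$ meets $\mathcal Z(q',w')$, then $q\cdot w=q'\cdot w'$.

The class of a state is then the union of those $\mathcal Z(q,w)$ for which $q\cdot w$ is that state.

(a) Add to the register system one constant coordinate and, for each event, an integrator that counts its occurrences. Choose disjoint open intervals $I_q$, $q\in\mathcal Q$. Put $J_k=(k,k+1)$ for $0\le k<N$ and $J_N=(N,\infty)$. Define
$$\mathcal Z(q,w)=I_q\times\prod_{a\in\Sigma}J_{\min\{|w|_a,N\}}\times\mathcal Y(w).$$
If two such sets meet, their initial states and truncated counts agree. Their registers then have equal lengths, so they agree by Lemma 2. Lemma 1(i) gives the third property.

(b) Use only full words, and put $\mathcal Z(q,w)=\mathcal Y(w)$. All registers have length $d$. Lemmas 2 and 1(ii) give the third property and show that every class is nonempty.

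(c) Apply Algorithm 2 with $N$ in place of $d$ and with the disjoint union $\Sigma\sqcup\mathcal Q$ in place of $\Sigma$. For each $q$, choose a word $z_q\in\mathcal Q^*$ that contains every letter of $\mathcal Q$ at least $N$ times and ends in $q$. Put $\mathcal Z(q,w)=\mathcal Y(z_qw)$ for $w\in\Sigma^*$, and retain only the inputs in $\Sigma\cup\{0\}$.

The registers that involve a letter of $\mathcal Q$ all have length $N$. Those with two letters from $\mathcal Q$ determine $q$. Those that pair a letter of $\mathcal Q$ with $a\in\Sigma$ determine $\min\{|w|_a,N\}$. Hence, if two of the sets meet, their initial states and truncated counts agree, and we conclude as in (a). ∎

### 6.2 Derivation of Theorem 2

*Proof.* Code the two events by $\pm1$ and the hold by $0$. By Lemma 1(ii), it suffices to realize the shift register of the last $d$ events and then merge classes.

For a real tuple $\xi$ of any length, put $P(\xi)=\big(\sum_i\xi_i^{2j-1}\big)_{j=1}^d$. For $u\in\{-1,0,1\}$ we have
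$$AP(\xi)+Bu=P(u,\lambda\xi).\tag{5}$$
Define
$$\Xi=\big\{\xi\in\mathbb R^d:\ 0<|\xi_1|<2,\ \ 0<|\xi_{i+1}|<2^{i+1}\lambda|\xi_i|\ \text{ for }1\le i<d\big\}.$$
For $\sigma\in\{\pm1\}^d$, let $\Xi_\sigma$ be the part of $\Xi$ with sign pattern $\sigma$. The classes will be the sets $P(\Xi_\sigma)$. They are semialgebraic by the Tarski–Seidenberg theorem. They are open because the Jacobian of $P$ is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\xi_i^2$.

To prove disjointness, suppose that $P(\xi)=P(\xi')$ with $\xi,\xi'\in\Xi$, and put $F(s)=\prod_i(1+\xi_is)(1-\xi_i's)$. Then $\log(F(s)/F(-s))=O(s^{2d+1})$. Since $\deg F=2d$, it follows that $F(s)=F(-s)$. The collection of numbers $\xi_i,-\xi_i'$ is therefore symmetric about zero. No $-\xi_i$ is an entry of $\xi$, so every $\xi_i$ is an entry of $\xi'$. Ordering by modulus gives $\xi=\xi'$.

The zero input preserves each class, because $\lambda\Xi_\sigma\subset\Xi_\sigma$. Now let $u=\pm1$, $\xi\in\Xi_\sigma$ and $\zeta=(u,\lambda\xi)\in\mathbb R^{d+1}$. Then
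$$|\zeta_{i+1}|<2^i\lambda|\zeta_i|\le2^{-d-2}|\zeta_i|\qquad(1\le i\le d).\tag{6}$$
We shrink the last entry of $\zeta$ to zero while keeping $P$ fixed. Let $\theta$ run from $\zeta_{d+1}$ to $0$, and solve
$$\frac{d\eta_i}{d\theta}=-\prod_{k\ne i}\frac{\theta^2-\eta_k^2}{\eta_i^2-\eta_k^2},\qquad\eta_i(\zeta_{d+1})=\zeta_i,$$
where $i$ and $k$ range over $1,\dots,d$.

In the box $|\eta_i-\zeta_i|\le|\zeta_i|/3$, inequality (6) gives $|\eta_{i+1}|\le|\eta_i|/4$ and $|\theta|\le|\eta_d|$. Each factor in the product then has modulus at most $2$. Thus $\eta_i$ moves by at most $2^{d-1}|\zeta_{d+1}|\le|\zeta_i|/8$. The solution consequently stays in the box and exists up to $\theta=0$.

By Lagrange interpolation at the nodes $\eta_i^2$,
$$\sum_i\eta_i^{2j-2}\frac{d\eta_i}{d\theta}=-\theta^{2j-2}\qquad(1\le j\le d).$$
Hence $P(\eta(\theta),\theta)$ is constant, and $P(\zeta)=P(\eta(0))$. The bounds of the box and (6) give $|\eta_1|<2$ and $|\eta_{i+1}|<2^{i+1}\lambda|\eta_i|$. So $\eta(0)\in\Xi$, with sign pattern $(u,\sigma_1,\dots,\sigma_{d-1})$. By (5), this is the required transition. ∎

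### 6.3 Derivation of Necessary Conditions

The idea is to separate consecutive events by longer and longer holds. In the limit, each event acts on the readout by a limit of translations. It either simplifies the readout or acts as a fixed translation, which commutes with all events.

Fix a regular tame realization with readout $\psi$, and an o-minimal structure in which $\psi$ is definable. A *tame function* is a function on $\mathbb R^n$ with finitely many values and definable level sets. We use facts (T1)–(T3) of the Appendix.

Fix also a nonprincipal ultrafilter on $\mathbb N$. Limits over time indices are taken along it, and "for most $t$" means for all $t$ in some member of it. Every sequence in a compact set then has a limit.

Let $\Pi$ be the projection onto $\operatorname{im}A^n$ along $\ker A^n$, and let $A_1$ be the restriction of $A$ to $\operatorname{im}A^n$, which is invertible. Put
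$$v_t(a)=A_1^{-t-1}\Pi B(u_a-u_0),\qquad g_T=\sum_{k=0}^{T-1}A^kBu_0.$$
Suppose that the system starts at $y$, receives events $a_1,\dots,a_k$ at times $t_1<\dots<t_k$, and receives the hold input at all other times. For $T>t_k+n$,
$$x_T=A^T\big(y+v_{t_1}(a_1)+\dots+v_{t_k}(a_k)\big)+g_T.\tag{7}$$

For a tame function $\chi$, define
$$(L_a\chi)(y)=\lim_t\chi(y+v_t(a)),\qquad\chi_\varepsilon(y)=\lim_T\chi(A^Ty+g_T),\qquad\chi_{aw}=L_a\chi_w.$$
All these functions are tame by (T3). For $w=a_1\cdots a_k$, the value $\psi_w(y)$ is the iterated limit $\lim_{t_1}\cdots\lim_{t_k}\lim_T\psi(x_T)$, with $x_T$ given by (7). Holds do not change the state of the machine, so
$$\psi_w(y)=q\cdot w\qquad\text{for all }y\in\mathcal X_q.\tag{8}$$

We attach a subspace to each event $a$. The linear forms $\ell$ for which $\ell(v_t(a))$ has a finite limit make up a vector space. Let $V_a$ be their common kernel. The orthogonal projection of $v_t(a)$ onto $V_a^\perp$ converges to some vector $c_a$. If a subspace $V$ does not contain $V_a$, then the projection of $v_t(a)$ onto $V^\perp$ tends to infinity.

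We also attach a subspace to each tame function $\chi$. The group
$$G(\chi)=\{h\in\mathbb R^n:\chi(\cdot+h)\doteq\chi\}$$
is closed, because translation acts continuously on the indicators of the level sets in $L^1_{\rm loc}$. Let $V(\chi)$ be the largest linear subspace contained in $G(\chi)$.

**Lemma 3.** Let $\chi$ be a tame function.

- **(i)** $L_a$ respects $\doteq$ and commutes with translations. Hence $V(\chi)\subset V(L_a\chi)$.
- **(ii)** If $V_a\subset V(\chi)$, then $L_a\chi\doteq\chi(\cdot+c_a)$, and $L_aL_b\chi\doteq L_bL_a\chi$ for every event $b$.
- **(iii)** If $V_a\not\subset V(\chi)$, then $\dim V(L_a\chi)>\dim V(\chi)$.

*Proof.* (i) If two functions agree outside a null set $Z$, their images under $L_a$ agree outside the null set $\bigcup_t(Z-v_t(a))$. Commutation with translations follows from the definition.

(ii) Let $\omega_t$ be the projection of $v_t(a)$ onto $V_a^\perp$. For almost every $y$, we have $\chi(y+v_t(a))=\chi(y+\omega_t)$ for all $t$, and $\chi$ is constant near $y+c_a$ by (T1). This gives the first assertion. By (i), that assertion also applies to $L_b\chi$. Thus both $L_aL_b\chi$ and $L_bL_a\chi$ agree almost everywhere with $(L_b\chi)(\cdot+c_a)$.

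(iii) Put $W=V(\chi)^\perp$, and now let $\omega_t$ be the projection of $v_t(a)$ onto $W$. Then $\|\omega_t\|\to\infty$. The tame function $\chi'(y)=\lim_t\chi(y+\omega_t)$ satisfies $\chi'\doteq L_a\chi$. We show that $G(\chi')\cap W$ contains a vector of every length $\tau>0$. A closed subgroup of $W$ that is not discrete contains a line, so this and (i) prove the claim.

Let $F_k=2^{-k}\mathbb Z^n\cap[-k,k]^n$, and put
$$D_k=\{\omega\in W:\chi(y+\omega)=\chi'(y)\text{ for all }y\in F_k\}.$$
This set is definable. It contains $\omega_t$ for most $t$, so it is unbounded. By (T1), one of its connected components is unbounded. That component contains two points $\omega^k$ and $\omega^k+h_k$ with $\|h_k\|=\tau$. Along a subsequence, $h_k\to h$ with $h\in W$ and $\|h\|=\tau$.

Suppose that $h\notin G(\chi')$. Since $\chi'$ is locally constant outside a null set, there are $y_0$, $r>0$ and values $\alpha\ne\beta$ such that
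$$\chi'=\alpha\ \text{ on }B_{3r}(y_0),\qquad\chi'=\beta\ \text{ on }B_{3r}(y_0+h).$$
Consider the translate $\chi^k=\chi(\cdot+\omega^k+h_k)$ for large $k$ in the subsequence. Because $\omega^k+h_k\in D_k$, it equals $\alpha$ on $F_k\cap B_{2r}(y_0)$. Because $\omega^k\in D_k$, it equals $\beta$ on $(F_k-h_k)\cap B_{2r}(y_0)$.

Every point of $B_r(y_0)$ is therefore within $2^{-k}\sqrt n$ of points where $\chi^k$ takes each of the two values. Hence it is within that distance of a discontinuity of $\chi^k$. But the discontinuity sets of the $\chi^k$ are translates of one definable set with empty interior. This contradicts (T2). ∎

For the sign of a polynomial, the degree provides a second measure of simplification.

**Lemma 4.** For every polynomial $p$ there is a polynomial $p'$ with $L_a\operatorname{sgn}p\doteq\operatorname{sgn}p'$ and $\deg p'\le\deg p$. The inequality is strict unless $V_a\subset V(\operatorname{sgn}p)$.

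*Proof.* We may assume $p\ne0$. Write $v_t=v_t(a)$ and $p_t=p(\cdot+v_t)$. Fix a norm on the polynomials of degree at most $\deg p$, and put $p'=\lim_tp_t/\|p_t\|$. Then $p'\ne0$, and $L_a\operatorname{sgn}p=\operatorname{sgn}p'$ outside the zero set of $p'$. All the $p_t$ have the same homogeneous part of top degree. So $\deg p'<\deg p$ if $\|p_t\|\to\infty$.

Otherwise $g(v_t)$ has a finite limit for every partial derivative $g$ of $p$, of any order including zero. We show that every such $g$ is invariant under translation by $V_a$, using downward induction on the order of the derivative. Derivatives of high order vanish. Suppose that the first partial derivatives of $g$ are invariant. Then the directional derivative $\partial_vg$ is constant for each $v\in V_a$. Hence
$$g(y)=g(\pi y)+\ell(y),$$
where $\pi$ is the orthogonal projection onto $V_a^\perp$ and $\ell$ is linear. Both $g(v_t)$ and $g(\pi v_t)$ have finite limits, so $\ell(v_t)$ does too. Thus $\ell$ vanishes on $V_a$, and $g$ is invariant. The case $g=p$ completes the proof. ∎

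*Proof of Theorem 3.* We first show that every event $a$ settles. By Lemma 3(i) and (iii), $V_a\subset V(\psi_{a^n})$. By Lemma 3(ii), $\psi_{a^{n+k}}\doteq\psi_{a^n}(\cdot+kc_a)$ for every $k\ge0$. Since $\mathcal X_q$ has interior points, we can choose $y\in\mathcal X_q$ at which all these equalities hold. Then (8) gives
$$q\cdot a^{n+k}=\psi_{a^n}(y+kc_a).$$
By (T1), a tame function is eventually constant along a ray. So $a$ settles. It remains to verify (2) in the two cases.

(a) Let $|z|_a+|z|_b\ge n$. Suppose that $V(\psi_z)$ contains neither $V_a$ nor $V_b$. By Lemma 3(i), the same holds for every suffix of $z$. As $z$ is built up from the right, each occurrence of $a$ or $b$ then raises the dimension of this subspace, by Lemma 3(iii). So $V(\psi_z)=\mathbb R^n$, a contradiction.

Therefore Lemma 3(ii) applies to $a$ or to $b$, and $\psi_{abz}\doteq\psi_{baz}$. Evaluate at a point of $\mathcal X_q$ outside the exceptional null set. By (8), $q\cdot abz=q\cdot baz$.

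(b) Take the readout $\psi=\Phi(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$ with $\deg p_i\le d$, and let $|z|_a+|z|_b\ge d$. Our limits commute with $\Phi$. It therefore suffices to prove $\chi_{abz}\doteq\chi_{baz}$ for each $\chi=\operatorname{sgn}p_i$.

The function $\chi_\varepsilon$ agrees almost everywhere with the sign of a polynomial of degree at most $d$. This polynomial is zero if $p_i(A^T\cdot+g_T)$ vanishes identically for most $T$, and otherwise it is the limit of these polynomials after normalization.

Suppose that $V(\chi_z)$ contains neither $V_a$ nor $V_b$. Build up $z$ from the right and apply Lemma 4 at each letter. The degree never increases, and it drops at every occurrence of $a$ or $b$. So $\chi_z$ is constant almost everywhere, and $V(\chi_z)=\mathbb R^n$, again a contradiction. Lemma 3(ii) now applies, and we conclude as in (a). ∎

*Proof of Corollary 2.* If $d(M)\le1$, Theorem 1(a) gives classes that are finite unions of open polyhedra.

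Conversely, any two disjoint convex sets can be distinguished by the signs of finitely many affine functions. Indeed, separate them weakly by a hyperplane, and repeat inside that hyperplane for as long as it meets both sets. Apply this to every pair of convex pieces that belong to different classes. The result is a readout of degree one, and Theorem 3(b) gives $d(M)\le1$. ∎

*Proof of Corollary 3.* Let $l$ be the common length of the words. Observing (1) every $l$ steps gives a system of the same form and order, with state matrix $A^l$. The classes $\mathcal X_q$, $q\in\mathcal Q'$, form a regular tame realization of the machine on $\mathcal Q'$. Theorem 3(a) applies, since it does not require $u_0=0$.

Now let $H$ be a nontrivial group of maps $\mathcal Q\to\mathcal Q$ induced by nonempty words. It acts faithfully by permutations on the image $\mathcal Q'$ of its identity element. Suppose that distinct words $w,w'$ of equal length induce $h,h'\in H$. Put $w_0=w^{|H|}$ and $w_1=w^{|H|-1}w'$. Then $w_0$ fixes $\mathcal Q'$ pointwise, and $w_1$ acts on it as $h^{-1}h'$. By the first part, $w_1$ settles. A permutation that settles is the identity, so $h=h'$.

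Thus the length of a word determines which element of $H$ it induces, if it induces one. This defines a homomorphism from an additive semigroup of positive integers onto $H$. The homomorphism extends to the subgroup of $\mathbb Z$ generated by that semigroup, so $H$ is cyclic. ∎

## 7 Illustrative Examples

**Example 1 (without tameness, every machine occurs).** Number the letters of a machine $0,\dots,k-1$, and take $x_{t+1}=(x_t+u_t)/(k+1)$ with these numbers as inputs. The maps $f_a$ send $(0,1)$ injectively onto disjoint subintervals, none of which meets $J=(k/(k+1),1)$. The images of $J$ under distinct input words are therefore disjoint. Choose disjoint open intervals $I_q\subset J$, and assign the image of $I_q$ under the word $w$ to the class of $q\cdot w$. This is a regular realization of order one.

**Example 2 (move-to-front).** The states are the orderings of $\Sigma$, and an event moves its letter to the front. This machine has depth one when $|\Sigma|\ge2$. Take $A=\frac12I$, $B=I$, $u_0=0$, and unit vectors for the events. The classes are the parts of $(0,2)^\Sigma$ on which the coordinates have a given strict order. They are convex, in agreement with Corollary 2.

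**Example 3 (storing two events).** The register of the last two events over $\{\pm1\}$ has depth two. Theorem 2 realizes it in the plane with $A=\operatorname{diag}(64^{-1},64^{-3})$. In the notation of that proof,
$$x_1=\xi_1+\xi_2,\qquad x_1^3-x_2=3\xi_1\xi_2(\xi_1+\xi_2).$$
The last event is $\operatorname{sgn}x_1$, and the one before it is $\operatorname{sgn}(x_1^3-x_2)$, however long ago they occurred. Theorem 1(b) gives another realization, of degree two and order four. By Corollary 2, no linear system of any order has a regular realization of this four-state machine by finite unions of convex sets.

**Example 4 (a toggle and a latch).** A two-state machine with hold in which an event exchanges the states has infinite depth, because that event does not settle.

Settling alone is not sufficient. Take states $(\alpha,\beta)\in\{0,1\}^2$ and three events: $a$ sets $\alpha=1$, $b$ sets $\alpha=0$, and $c$ copies $\alpha$ into $\beta$. Each event settles after one step. However, for every $k$, the word $abca^k$ leaves $\beta=0$, while $baca^k$ leaves $\beta=1$. This clocked latch also has infinite depth. Neither machine has a regular tame realization.

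**Example 5 (regularity is needed).** For $x_{t+1}=3x_t+u_t$ with $u_t\in\{-1,0,1\}$, take the classes $\{0\}$, $(1/2,\infty)$ and $(-\infty,-1/2)$. They realize the machine that remembers its first event forever, which has infinite depth. The realization has degree one, but the class $\{0\}$ has empty interior.

## 8 Conclusions

A machine with a hold input is the quotient of a linear system by a regular tame uniform bisimulation exactly when its depth is finite. The depth determines the least degree of a readout and bounds the order from below.

Two questions remain open. The first is the least order for machines with more than two events. The second is a characterization for machines without a hold input, where Corollary 3 gives only necessary conditions.

## 9 Appendix

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use real parameters. The semialgebraic sets form such a structure, as do the sets definable using the exponential function [16]. We use three facts.

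**(T1)** A definable set has finitely many connected components. Its boundary is definable and has dimension less than that of the ambient space, hence empty interior and measure zero [15]. In particular, a tame function is locally constant outside a definable null set.

**(T2)** Let $Z\subset\mathbb R^n$ be definable with empty interior, and let $\mathcal B$ be a ball. There is $\delta>0$ such that no translate of $Z$ comes within $\delta$ of every point of $\mathcal B$.

To see this, suppose otherwise. Definable choice gives a definable map $\delta\mapsto h(\delta)$ such that $Z+h(\delta)$ comes within $\delta$ of every point of $\mathcal B$. The definable set
$$E=\{(\delta,y):\delta>0,\ y\in Z+h(\delta)\}$$
has dimension at most $n$, while $cl(E)\setminus E$ contains $\{0\}\times\mathcal B$. This contradicts the inequality $\dim(cl(E)\setminus E)<\dim E$ [15, Chapter 4].

**(T3)** Let $X\subset\mathbb R^k\times\mathbb R^n$ be definable, let $s_t$ be any sequence in $\mathbb R^k$, and let $\mathcal F$ be an ultrafilter on $\mathbb N$. Then the set
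$$\{y\in\mathbb R^n:\{t:(s_t,y)\in X\}\in\mathcal F\}$$
is definable.

This is the theorem of Marker and Steinhorn [14] that every type over an o-minimal expansion of $\mathbb R$ is definable, applied to the limit type of the $s_t$.

## References

[1] D. Fan and D. C. Tarraf. Finite uniform bisimulations for linear systems with finite input alphabets. arXiv:1510.04209, 2015.

[2] G. Lafferriere, G. J. Pappas and S. Sastry. O-minimal hybrid systems. *Math. Control Signals Systems* 13, 2000.

[3] P. Tabuada and G. J. Pappas. Linear time logic control of discrete-time linear systems. *IEEE Trans. Automat. Control* 51, 2006.

[4] E. Aydin Gol, X. Ding, M. Lazar and C. Belta. Finite bisimulations for switched linear systems. *IEEE Trans. Automat. Control* 59, 2014.

[5] M. Perles, M. O. Rabin and E. Shamir. The theory of definite automata. *IEEE Trans. Electronic Computers* 12, 1963.

[6] W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.

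[7] Y. Sarrof, Y. Veitsman and M. Hahn. The expressive capacity of state space models: a formal language perspective. *NeurIPS*, 2024.

[8] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

[9] W. Fishell, S. N. Kouteili and M. Santolucito. Warm starting state-space models with automata learning. arXiv:2603.05694, 2026.

[10] P. Bidigare, P. Hanlon and D. Rockmore. A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. *Duke Math. J.* 99, 1999.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[12] Y. Peterzil and C. Steinhorn. Definable compactness and definable subgroups of o-minimal groups. *J. London Math. Soc.* 59, 1999.

[13] Y. Peterzil and S. Starchenko. Topological groups, μ-types and their stabilizers. *J. Eur. Math. Soc.* 19, 2017.

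[14] D. Marker and C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59, 1994.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[17] J. Almeida. *Finite Semigroups and Universal Algebra*. World Scientific, 1994.
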